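# The Square-Root Barrier: Robustly Learning Arbitrary Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a discrete Bayesian network on a known graph with $d$ nodes when an $\varepsilon$ fraction of the samples is corrupted. Total variation error $O(\varepsilon)$ is attainable in exponential time. Efficient algorithms for general graphs attain $\widetilde O(\varepsilon)$ if every parent configuration is likely and every conditional probability is bounded away from zero. It has been open whether these assumptions can be removed.

We show that they cannot, and we determine the cost of dropping them. We give a polynomial-time proper learner with error $O(\varepsilon\sqrt{d\log(1/\varepsilon)})$ for every network, improving the $O(\varepsilon d)$ error of maximum likelihood. Under the sparse learning parity with noise assumption, no polynomial-time learner attains error $d^{1/2-\eta}\varepsilon$ for any $\eta>0$, even if it may output an arbitrary sampler. The same assumption rules out error $\varepsilon^{1-o(1)}$ for binary networks of in-degree two. For statistical query algorithms, we prove the square-root lower bound unconditionally, for binary networks of logarithmic in-degree.

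## 1 Introduction

A Bayesian network on a known graph can be learned from clean data by counting. Counting is sensitive to outliers, because one sample contributes to the table of every node. If the true distribution is the point mass on $0^d$ and an $\varepsilon$ fraction of the samples is replaced by $1^d$, the fitted product distribution has total variation error $1-(1-\varepsilon)^d\approx\varepsilon d$. Minimum distance estimation reduces the error to $O(\varepsilon)$ for every network (Yatracos, 1985; Devroye and Lugosi, 2001), but takes exponential time.

Cheng, Diakonikolas, Kane and Stewart (2018) gave the first efficient algorithm whose error does not grow with $d$. It needs two assumptions. Each configuration of each node's parents must have probability at least $\alpha$, and all conditional probabilities must lie in $[c,1-c]$. Cheng and Lin (2021) reduced the running time to nearly linear, with error $O(\varepsilon\sqrt{\log(1/\varepsilon)/(\alpha c)})$ when $\alpha$ is not too small relative to $\varepsilon$. These assumptions exclude networks with a rare event, a logical gate or a large parent set. Yet the known computational lower bound, $\Omega(\varepsilon\sqrt{\log(1/\varepsilon)})$, already holds for product distributions (Diakonikolas, Kane and Sun, 2022), so it gives no reason to think that they are needed. This leaves the following question.

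> *Can every Bayesian network on a known graph be learned efficiently with error $\widetilde O(\varepsilon)$? If not, how must the error grow with the number of nodes?*

We show that **the price of efficiency is a factor of $\sqrt d$**. Call an exponent $a$ achievable if some polynomial-time learner has error $O(d^a\varepsilon\,\mathrm{polylog}(1/\varepsilon))$ on all networks. Under a standard hardness assumption, $a$ is achievable if and only if $a\ge 1/2$.

### 1.1 Contributions

**An algorithm for all networks (Section 3).** We give a polynomial-time learner with error $O(\varepsilon\sqrt{d\log(1/\varepsilon)})$ under adaptive corruption. It places no condition on the graph, the alphabets or the tables. To our knowledge, the best previous guarantee that is nearly linear in $\varepsilon$ in this generality was $O(\varepsilon d)$.

**A matching lower bound (Section 4.1).** Assuming hardness of sparse learning parity with noise (LPN), the exponent $1/2$ is optimal for all polynomial-time learners, proper or not. It follows that every such learner has error at least $\varepsilon^{1-c}$ on binary networks of in-degree two, for some $c>0$ depending on the learner.

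**Unconditional lower bounds for statistical queries (Section 4.2).** For statistical query algorithms, the exponent $1/2$ is optimal already for binary networks with tables of polynomial size. We also show that the exponent of $\alpha$ in the bound of Cheng and Lin cannot be improved, even when all conditional probabilities lie in $[1/3,2/3]$.

## 2 Problem Setup

**Bayesian networks.** The learner is given a directed acyclic graph on nodes $1,\dots,d$, listed in topological order, and a finite alphabet for each node. A *row* is a node together with a configuration of its parents. A *table* $q$ assigns to each row $j$ a distribution $q_j$ on the alphabet of its node. If $j_v(x)$ denotes the row of node $v$ selected by $x$, the table defines
$$P_q(x)=\prod_{v=1}^d q_{j_v(x)}(x_v).$$
We write $m$ for the number of table entries $(j,a)$, $p$ for the true table, and $P=P_p$.

**Corruption.** An *$\varepsilon$-corrupted sample* of size $N$ is obtained by drawing $N$ independent points from $P$ and letting an adversary inspect them and replace at most $\varepsilon N$. Our algorithm works in this model.

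Our lower bounds use only *oblivious $\varepsilon$-corruption*, in which the points are independent draws from some $\widetilde P$ with $\mathrm{TV}(\widetilde P,P)\le\varepsilon$. By coupling, such a sample is $2\varepsilon$-corrupted with probability at least $1-e^{-\varepsilon N/3}$.

**Learners.** A learner receives the graph, $\varepsilon$ and the sample, and outputs a circuit that samples from a distribution $Q$. It *has error $\Delta$* if $\mathrm{TV}(Q,P)\le\Delta$ with probability at least $2/3$, for every table and every corruption. It is *proper* if $Q=P_q$ for a table $q$. Polynomial time means time $\mathrm{poly}(m,1/\varepsilon)$.

**Additional notation.** We write $U$ for the uniform distribution and $a\lesssim b$ for $a=O(b)$. For a sign vector $\chi$, we write $\chi_T=\prod_{i\in T}\chi_i$.

## 3 Normalized Filtering Attains the Square Root

The usual way to remove outliers is to find a direction in which the data have excess variance and to delete the points responsible (Diakonikolas et al., 2016). For a candidate table $q$, the natural statistic is the *score* $F_q(x)=\sum_{v}F_q^v(x)\in\mathbb R^m$, where
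$$F_q^v(x)_{j,a}=\mathbb 1\{j=j_v(x)\}\,\big(\mathbb 1\{x_v=a\}-q_j(a)\big).$$
At $q=p$, the score is a sum of martingale differences. At any other $q$, it also has a drift of size
$$\rho_q(x):=\|F_q(x)-F_p(x)\|_1=\sum_{v=1}^d\|p_{j_v(x)}-q_{j_v(x)}\|_1 .$$
When some rows are rare, the adversary can control their estimates completely. A clean point that visits many such rows then has a large drift, so excess variance may come from clean points.

We handle this by rescaling each point's contribution to the variance and charging for the rescaling. Let $O_q(x)=\sum_{v\ne v'}F_q^v(x)F_q^{v'}(x)^\top$, which has mean zero under $P$ when $q=p$. For a symmetric matrix $M$, define
$$\|M\|_\square=\max\{|\langle X,M\rangle| : X\succeq0,\ X_{ii}\le 1\text{ for all }i\}.$$
Set $\tau=2\sqrt{d\ln(1/\varepsilon)}$. Given weights $w$ and a table $q$, consider the convex function
$$\Phi(u)=\sum_{i=1}^N w_i\Big(\frac1{u_i}-1\Big)+\frac1{\tau^2}\Big\|\sum_{i=1}^N w_iu_i\,O_q(x_i)\Big\|_\square,\qquad u\in\Big[\frac1{2d},1\Big]^N. \tag{1}$$

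**Algorithm 1 (Normalized filter).** Set $\theta=10^{-6}$, $\nu=2\varepsilon/\theta$ and $w_i=1/N$. Repeat the following steps.

1. Let $q$ be the table of $w$-weighted conditional frequencies. Rows of weight zero are set arbitrarily.
2. Find $u$ with $\Phi(u)\le\min\Phi+\varepsilon$, and a number $\widehat\Phi$ with $|\widehat\Phi-\Phi(u)|\le\varepsilon$.
3. If $\widehat\Phi\le\nu/\theta+\varepsilon$, return $q$.
4. Let $c_i=1/u_i-1$ and $c_{\max}=\max\{c_i:w_i>0\}$. Update $w_i\leftarrow w_i(1-c_i/c_{\max})$.

**Theorem 3.1 (Robust learning of arbitrary networks).** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1/e]$ and $N\ge C(m+\log(1/\delta))/\varepsilon^2$. Given an $\varepsilon$-corrupted sample of size $N$ from any Bayesian network $P$, Algorithm 1 runs in time $\mathrm{poly}(N,m)$. With probability at least $1-\delta$, its output satisfies*
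$$\mathrm{TV}(P_q,P)\le C\,\varepsilon\sqrt{d\log(1/\varepsilon)} .$$

The size of the tables affects the sample size and the running time, but not the error.

### 3.1 Proof Sketch

We show that whenever $\Phi(u)\gg\varepsilon$, the outliers carry a constant fraction of the charge $\sum_iw_ic_i$. Suppose they do not. The weighted scores sum to zero, so Cauchy–Schwarz shows that the outliers can induce only a small average drift on the clean points.

We can then build a much better solution of (1). Give each clean point the factor $1/(1+\rho_q/\tau)$, and shrink each outlier's factor by a constant. The first change turns the contribution $\rho_q^2$ of the drift into at most $\tau\rho_q$, which depends only on the average drift. The second change is cheap because the outliers were charged little. This contradicts the near-optimality of $u$.

Hence the filter removes only $O(\varepsilon)$ clean weight, and it stops with average drift $O(\varepsilon\tau)$. The removed clean points may have drift as large as $2d$. This does no harm, because total variation is controlled by $\min\{1,\rho_q\}$.

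## 4 The Square Root Is Unavoidable

### 4.1 Hardness for All Efficient Learners

A *$k$-sparse LPN sample* with secret $s\in\{\pm1\}^n$ and noise rate $\zeta$ is a uniformly random tuple $(i_1,\dots,i_k)$ of distinct indices, together with the label $s_{i_1}\cdots s_{i_k}$, flipped with probability $\zeta$. A *null sample* has an independent uniform label instead.

**Assumption 4.1 (Sparse LPN).** *There are constants $\beta,\zeta\in(0,1/2)$ such that the following holds for every sufficiently large constant $k$. Every polynomial-time algorithm, for all sufficiently large $n$, has advantage at most $1/2$ in distinguishing $n^{\beta k}$ samples with a uniformly random secret from $n^{\beta k}$ null samples.*

Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003), and Daniely (2016) used one to prove hardness of agnostic learning. Known polynomial-time algorithms need about $n^{k/2}$ samples (Allen et al., 2015), and sum-of-squares lower bounds match this threshold (Kothari et al., 2017). Any $\beta>0$ suffices for us.

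**Theorem 4.2 (Optimality of the square root).** *Suppose Assumption 4.1 holds. For every $C\ge1$ and $\eta\in(0,1/2)$, there is $K$ such that the following holds for all sufficiently large $d$ and all $\varepsilon\in(0,d^{-K}]$. No polynomial-time learner that uses $O(m^C)$ samples has error $d^{1/2-\eta}\varepsilon$ on all $d$-node networks under oblivious $\varepsilon$-corruption.*

The constant in $O(m^C)$ and the polynomial bounding the running time may depend arbitrarily on $d$ and $\varepsilon$. At $\varepsilon=d^{-K}$, the bound in Theorem 3.1 is $O(\varepsilon\sqrt{Kd\log d})$, so the two theorems match up to $d^{\eta+o(1)}$.

The hard networks have two layers and large alphabets. They can be rewritten with binary nodes and small parent sets.

**Corollary 4.3 (No nearly linear error).** *Suppose Assumption 4.1 holds. For every $C\ge1$, there is $c>0$ such that, for all sufficiently small $\varepsilon$, no polynomial-time learner that uses $O(m^C)$ samples has error $\varepsilon^{1-c}$ on all binary networks of in-degree at most two.*

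In particular, the guarantee of Cheng et al. (2018) does not extend to all networks, even with additional logarithmic factors in $1/\varepsilon$.

### 4.2 Unconditional Bounds for Statistical Queries

A statistical query learner (Kearns, 1998) chooses functions $\varphi$ with values in $[-1,1]$ and receives $\mathbb E_{\widetilde P}\,\varphi$ up to an adversarial error, called the tolerance. We call it *$C$-efficient* if it makes at most $(m/\varepsilon)^C$ queries of tolerance at least $(m/\varepsilon)^{-C}$. Its computation and its output distribution are unrestricted.

**Theorem 4.4 (Statistical query lower bounds).** *For every $C\ge1$ and $\eta\in(0,1/2)$, there is $K$ such that the following statements hold.*

*(a) For all sufficiently large $d$ and $\varepsilon=d^{-K}$, no $C$-efficient learner has error $d^{1/2-\eta}\varepsilon$ on all binary networks with $d$ nodes and in-degree $O_{C,\eta}(\log d)$.*

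*(b) For all sufficiently small $\alpha$ and $\varepsilon=\alpha^K$, no $C$-efficient learner has error $\alpha^{-1/2+\eta}\varepsilon$ on all binary networks whose parent configurations have probability at least $\alpha$ and whose conditional probabilities lie in $[1/3,2/3]$.*

### 4.3 Proof Sketch

Consider $L$ children that are fair coins, except that a few *active* children have a small bias $\lambda$. Let $z\in\{0,1\}^L$ indicate the active children. It is a secret function of the parents, and it typically has $O(1)$ ones.

Shifting the conditional mean of the children by a vector $\lambda a(z)$ costs about $\lambda\,\mathbb E\|a(z)\|_2$ in total variation. In contrast, its effect on the table entries adds up in $\ell_1$. On the rare samples with almost $L$ active children, these norms differ by almost $\sqrt L$. By polynomial extrapolation, we construct a function $a$ that is supported on such samples and has the same low-degree moments as $z$. Subtracting $\lambda a$ hides the bias from low-degree statistics, at a cost about $\sqrt L$ times smaller than the bias itself.

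This requires $\varepsilon$ to be exponentially small in $L$. We therefore keep $L$ constant and take a tensor power, which makes $\varepsilon$ polynomially small in the number of nodes. The corrupted density then consists of a constant and high-degree parities, so we can sample from it using sparse LPN samples.

## 5 Discussion and Future Work

### 5.1 Scope of the Results

- The lower bounds apply for $\varepsilon\le d^{-K}$, or $\varepsilon=d^{-K}$ in Theorem 4.4(a), where $K$ depends on $\eta$ and on the learner's exponent $C$. They determine the power of $d$ in any guarantee that is nearly linear in $\varepsilon$. They do not exclude a weaker dimension-free rate such as $\sqrt\varepsilon$.
- The adversary in the lower bounds removes probability mass as well as adding it. The bounds do not apply to purely additive contamination.
- We have not optimized the constants in Algorithm 1.

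### 5.2 Future Work

**Dimension-free rates.** Can a polynomial-time learner attain error $f(\varepsilon)$ on all networks, for some $f$ with $f(\varepsilon)\to0$? Corollary 4.3 rules out $f(\varepsilon)=\varepsilon^{1-o(1)}$.

**Restricted graphs.** Bounded in-degree does not suffice for nearly linear error. It would be useful to characterize the graph families that do admit it.

# Part I: Additional Discussion

## A Related Work

**Robust learning of Bayesian networks.** The closest works are Cheng et al. (2018) and Cheng and Lin (2021). Both filter vectors indexed by the rows of the table, and both use the fact that different nodes contribute uncorrelated terms. Our score is of the same kind. The new algorithmic ingredients are the program (1) and the exchange argument in Lemma C.3, which remove the need for lower bounds on the probabilities of rows.

**Untrusted batches.** Filtering against bounded test vectors through a semidefinite relaxation was developed by Jain and Orlitsky (2020) and Chen, Li and Moitra (2020) for the batch model of Qiao and Valiant (2018). There, all clean batches have the same drift. Here the drift depends on the point and can be heavy-tailed.

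**Misspecified sequence models.** Rohatgi et al. (2025) study approximation factors in squared Hellinger distance for autoregressive models. For binary linear models with bounded parameters and features, Jiang et al. (2026) obtain a factor equal to the square root of the sequence length, with matching NP-hardness for proper learners. These results do not imply ours. General tables have unbounded parameters, and a squared Hellinger factor of $\sqrt d$ gives only $\mathrm{TV}\lesssim(\varepsilon\sqrt d)^{1/2}$. Our lower bounds also cover improper learners.

Chen et al. (2025) bound likelihood ratio tails by a stopped sum of conditional KL divergences, and they truncate scores according to the accumulated divergence. Lemma B.2 is a total variation version of their stopping argument. The comparison weights in Lemma C.3 are a related normalization.

**Lower bound techniques.** Moment matching is the standard route to lower bounds in robust statistics (Diakonikolas, Kane and Stewart, 2017; Diakonikolas, Kane and Sun, 2022). Interpolation at perfect squares is used by Kahn et al. (1996) and Špalek (2008). Splitting a tensor power according to the number of factors of each type appears in work on direct product theorems and matrix rigidity (Sherstov, 2012; Alman, 2021). The orthogonality argument for statistical queries is due to Blum et al. (1994).

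# Part II: Proofs

## B Technical Tools

Let $\Sigma=\{-1,0,1\}^m$.

**Lemma B.1.** *For every symmetric $M$,*
$$\max_{\sigma\in\Sigma}|\sigma^\top M\sigma|\le\|M\|_\square\le4\max_{\sigma\in\Sigma}|\sigma^\top M\sigma|\qquad\text{and}\qquad\|M\|_\square\le\sum_{i,i'}|M_{ii'}|.$$

**Proof.** The matrix $\sigma\sigma^\top$ is feasible, and every feasible $X$ has entries in $[-1,1]$. This gives the first and last inequalities. Grothendieck's inequality (see Alon and Naor, 2006) gives $\|M\|_\square\le2\max_{y,y'\in\{\pm1\}^m}y^\top My'$. Finally, $y^\top My'=\sigma_+^\top M\sigma_+-\sigma_-^\top M\sigma_-$ for $\sigma_\pm=(y\pm y')/2\in\Sigma$. ∎

**Lemma B.2 (Stopped drift).** *For every table $q$, $\mathrm{TV}(P,P_q)\le\frac32\,\mathbb E_P\min\{1,\rho_q\}$.*

**Proof.** Let $\rho^v(x)=\|p_{j_v(x)}-q_{j_v(x)}\|_1$, which depends only on $x_1,\dots,x_{v-1}$. Sample $X\sim P$ and $X'\sim P_q$ node by node, using a maximal coupling as long as they agree. Let $E_v$ be the event $\sum_{v'\le v}\rho^{v'}(X)\le1$.

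The probability that $E_v$ holds and the first disagreement is at $v$ is at most $\frac12\mathbb E[\rho^v(X)\mathbb 1_{E_v}]$. These bounds sum to at most $\frac12\mathbb E\min\{1,\rho_q(X)\}$. Any other disagreement implies $\rho_q(X)>1$, which has probability at most $\mathbb E\min\{1,\rho_q(X)\}$. ∎

**Lemma B.3 (Witness set).** *For distributions $P,\widetilde P,Q$ on a finite set, the set $E=\{x:Q(x)>U(x)\}$ satisfies*
$$\widetilde P(E)-U(E)\ge\mathrm{TV}(P,U)-2\,\mathrm{TV}(Q,P)-\mathrm{TV}(\widetilde P,P).$$

**Proof.** We have $Q(E)-U(E)=\mathrm{TV}(Q,U)$ and $\widetilde P(E)\ge Q(E)-\mathrm{TV}(Q,\widetilde P)$. Apply the triangle inequality to both distances. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 3.1

Let $x_1^\circ,\dots,x_N^\circ$ be the points before corruption. Let $B$ be the set of replaced indices and $G$ its complement, so $|B|\le\varepsilon N$. Note that $\tau^2\ge4d$. For $\sigma\in\Sigma$, define
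$$M_\sigma(x)=\langle\sigma,F_p(x)\rangle,\qquad W_\sigma(x)=\sigma^\top O_p(x)\sigma .$$
We write $\widehat{\mathbb E}$ for the average over the uncorrupted points. The proof uses three lemmas, which are proved in Section C.2.

**Lemma C.1 (Regularity).** *With probability at least $1-\delta$, for all $\sigma\in\Sigma$ and all tables $q$,*
$$|\widehat{\mathbb E}M_\sigma|\le\varepsilon\tau,\qquad|\widehat{\mathbb E}W_\sigma|\le\varepsilon\tau^2,\qquad\widehat{\mathbb E}(M_\sigma^2-\tau^2)_+\le\varepsilon\tau^2, \tag{2}$$
$$\mathbb E_P\min\{1,\rho_q\}\le\widehat{\mathbb E}\min\{1,\rho_q\}+\varepsilon. \tag{3}$$

We condition on this event. Call a round of the algorithm *valid* if its weights satisfy $1-\sum_{i\in G}w_i\le\nu-2\varepsilon$. For a round with weights $w$, table $q$ and solution $u$, write $\Phi=\Phi(u)$ and
$$\Delta=\frac1\tau\sum_{i\in G}w_i\rho_q(x_i),\qquad S_I(u)=\sum_{i\in I}w_i\Big(\frac1{u_i}-1\Big),\qquad O_I(u)=\sum_{i\in I}w_iu_iO_q(x_i).$$

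**Lemma C.2 (Drift).** *In a valid round, let $a=\nu+S_B(u)$ and $Z=2\Phi+3\nu+4\Delta$. Then*
$$\|O_B(u)\|_\square\le4\tau^2Z,\qquad\Delta\le\nu+\sqrt{aZ},\qquad\Delta\le7\nu+5\Phi .$$

**Lemma C.3 (Outliers pay).** *In a valid round with $\Phi\ge\nu/\theta$, we have $S_B(u)\ge\theta\Phi$.*

**Completing the proof.** A valid round that does not return has $\Phi\ge\nu/\theta$. By Lemma C.3, $S_G(u)\le\Phi\le S_B(u)/\theta$ and $c_{\max}>0$. The update removes weight $S_G(u)/c_{\max}$ from $G$ and weight $S_B(u)/c_{\max}$ from $B$.

The set $B$ starts with weight at most $\varepsilon$, so any sequence of valid rounds removes at most $\varepsilon/\theta$ from $G$. Since $\varepsilon+\varepsilon/\theta\le\nu-2\varepsilon$, all rounds are valid by induction.

Each update sets a positive weight to zero, so there are at most $N+1$ rounds. The function $\Phi$ is convex, has a polynomially bounded Lipschitz constant, and can be evaluated by semidefinite programming. Step 2 therefore takes polynomial time. Taking $u$ on a grid of inverse-polynomial width keeps all bit lengths polynomial.

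In the last round, $\Phi\le\nu/\theta+2\varepsilon$, so $\Delta\lesssim\varepsilon$ by Lemma C.2. By validity,
$$\widehat{\mathbb E}\min\{1,\rho_q\}\le\Big(1-\sum_{i\in G}w_i\Big)+\sum_{i\in G}w_i\rho_q(x_i)\le\nu+\tau\Delta\lesssim\varepsilon\tau .$$
The theorem follows from (3) and Lemma B.2. ∎

### C.2 Proofs for Supporting Lemmas

**Proof of Lemma C.1.** Given the earlier nodes, $\langle\sigma,F_p^v\rangle$ has mean zero and lies in an interval of length $2$. Hence $\mathbb EM_\sigma=\mathbb EW_\sigma=0$, and the Azuma–Hoeffding inequality gives $P(M_\sigma^2\ge y)\le2e^{-y/(2d)}$. Integrating,
$$\mathbb E(M_\sigma^2-\tau^2)_+\le4d\varepsilon^2\le\varepsilon\tau^2/2.$$

We also have $-4d\le W_\sigma\le M_\sigma^2$. So the variables $M_\sigma/\sqrt d$, $W_\sigma/d$ and $(M_\sigma^2-\tau^2)_+/d$ have bounded subexponential norms. By Bernstein's inequality (Vershynin, 2018, Section 2.8), each bound in (2) fails with probability at most $2e^{-\Omega(N\varepsilon^2)}$. Take a union bound over the $3^m$ vectors $\sigma$.

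For (3), write $\min\{1,\rho_q\}=\int_0^1\mathbb 1\{\rho_q>y\}\,dy$. Each set $\{\rho_q>y\}$ is a halfspace in the indicator vector of the rows selected by $x$. These sets have VC dimension at most $m+1$. Their empirical probabilities are therefore uniformly $\varepsilon$-accurate with $O((m+\log(1/\delta))/\varepsilon^2)$ samples (Devroye and Lugosi, 2001, Chapters 3 and 4). ∎

**Two consequences of regularity.** Let $\omega_i\in[0,1/N]$ have total weight $1-\mu$, and let $\bar\omega_i=1/N-\omega_i$. By (2), $\sum_i\bar\omega_iM_\sigma(x_i^\circ)^2\le\tau^2(\mu+\varepsilon)$. Cauchy–Schwarz and the bound $|W_\sigma|\le M_\sigma^2+\tau^2$ then give
$$\Big|\sum_i\omega_iM_\sigma(x_i^\circ)\Big|\le\tau(\mu+2\varepsilon),\qquad\Big|\sum_i\omega_iW_\sigma(x_i^\circ)\Big|\le2\tau^2(\mu+\varepsilon). \tag{4}$$

Next we compare $O_q$ with $O_p$ at a fixed point $x$. Let $g^v=\langle\sigma,F_q^v-F_p^v\rangle$ and $g=\sum_vg^v$, so that $\sum_v|g^v|\le\rho_q$. Then
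$$\sigma^\top O_q\sigma-W_\sigma=2M_\sigma g+g^2-\sum_vg^v\langle\sigma,F_q^v+F_p^v\rangle .$$
The last sum is at most $4\rho_q\le2\tau\rho_q$ in absolute value. Moreover,
$$2|M_\sigma g|\le2\tau|g|+2(|M_\sigma|-\tau)_+|g|\le2\tau\rho_q+(M_\sigma^2-\tau^2)_++g^2.$$
Therefore
$$-4\tau\rho_q-(M_\sigma^2-\tau^2)_+\ \le\ \sigma^\top O_q\sigma-W_\sigma\ \le\ 4\tau\rho_q+(M_\sigma^2-\tau^2)_++2\rho_q^2 .$$

Now take a valid round and any $u'\in[1/(2d),1]^N$. Sum the last display with weights $\omega_i=w_iu_i'\mathbb 1\{i\in G\}$. Since $1-u_i'\le1/u_i'-1$, these weights have $\mu\le\nu-2\varepsilon+S_G(u')$. Using (2) and (4), we obtain
$$-\big(2\nu+2S_G(u')+4\Delta\big)\le\frac{\sigma^\top O_G(u')\sigma}{\tau^2}\le2\nu+2S_G(u')+4\Delta+\frac2{\tau^2}\sum_{i\in G}w_iu_i'\rho_q(x_i)^2. \tag{5}$$

**Proof of Lemma C.2.** Let $V_\sigma=\sum_{i\in B}w_iu_i\langle\sigma,F_q(x_i)\rangle^2$. Since $\sum_v\langle\sigma,F_q^v\rangle^2\le4d$,
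$$V_\sigma-\varepsilon\tau^2\le\sigma^\top O_B(u)\sigma\le V_\sigma .$$
The lower bound in (5) gives
$$V_\sigma\le\|O_{G\cup B}(u)\|_\square+\tau^2\big(2\nu+2S_G(u)+4\Delta+\varepsilon\big)\le\tau^2Z.$$
Thus $|\sigma^\top O_B(u)\sigma|\le\tau^2Z$ for all $\sigma\in\Sigma$, and Lemma B.1 gives the first claim.

Take $\sigma=\operatorname{sign}(p-q)$, so that $\langle\sigma,F_q-F_p\rangle=\rho_q$. By the definition of $q$, we have $\sum_iw_iF_q(x_i)=0$. Hence, by (4) and Cauchy–Schwarz,
$$\tau\Delta=-\sum_{i\in G}w_iM_\sigma(x_i)-\sum_{i\in B}w_i\langle\sigma,F_q(x_i)\rangle\le\tau\nu+\Big(\sum_{i\in B}\frac{w_i}{u_i}\Big)^{1/2}V_\sigma^{1/2}.$$
Since $\sum_{i\in B}w_i/u_i\le\varepsilon+S_B(u)\le a$, this proves the second claim.

For the third claim, substitute $\sqrt{aZ}\le2a+Z/8$ and $a\le\nu+\Phi$, and solve for $\Delta$. ∎

**Proof of Lemma C.3.** Suppose that $S_B(u)<\theta\Phi$. Since $\nu\le\theta\Phi$, Lemma C.2 gives
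$$a\le2\theta\Phi,\qquad Z\le22\Phi+31\nu\le25\Phi,\qquad\Delta\le\theta\Phi+\sqrt{50\theta}\,\Phi\le8\sqrt\theta\,\Phi .$$
Define a competing solution by
$$u_i'=\frac1{1+\rho_q(x_i)/\tau}\quad(i\in G),\qquad u_i'=\sqrt\theta\,u_i+\frac{1-\sqrt\theta}{2d}\quad(i\in B).$$
It is feasible because $1+\rho_q/\tau\le1+\sqrt d\le2d$.

On $G$, we have $S_G(u')=\Delta$ and $u_i'\rho_q(x_i)^2\le\tau\rho_q(x_i)$. By (5) and Lemma B.1,
$$\|O_G(u')\|_\square\le\tau^2(8\nu+32\Delta).$$

On $B$, we have $S_B(u')\le\sum_{i\in B}w_i/(\sqrt\theta u_i)\le a/\sqrt\theta$. Lemma B.1 gives $\|O_q(x)\|_\square\le4d^2$ for every $x$, so
$$\|O_B(u')\|_\square\le\sqrt\theta\,\|O_B(u)\|_\square+2d\varepsilon\le\tau^2(4\sqrt\theta Z+\nu).$$

Adding the four terms,
$$\Phi(u')\le33\Delta+9\nu+\frac a{\sqrt\theta}+4\sqrt\theta Z\le375\sqrt\theta\,\Phi<\frac\Phi2 .$$
But $\Phi\le\Phi(u')+\varepsilon$ and $\varepsilon\le\nu\le\theta\Phi$, a contradiction. ∎

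## D Proofs from Section 4

### D.1 The Cancellation Construction

All our lower bounds use the following proposition.

**Proposition D.1 (Hiding a bias in high degree).** *Fix $A\ge1$ and $\eta\in(0,1/2)$. There are constants $L=2^b$ and $K_0$ such that the following holds. Let $r\ge1$, and set*
$$H=L^r,\qquad t=rLb=L\log_2H,\qquad R=\tfrac18H^{(1-\eta)/2}.$$
*For every $\varepsilon\in(0,H^{-K_0}]$, there are distributions $P(\cdot\mid\chi)$ and $\widetilde P(\cdot\mid\chi)$ on $\{\pm1\}^H$, indexed by $\chi\in\{\pm1\}^t$, with these properties.*

1. *Under $P(\cdot\mid\chi)$, the coordinates $Y_\kappa$ are independent. The mean of $Y_\kappa$ lies in $[0,1/3]$ and depends only on the signs in a fixed set $I_\kappa\subseteq[t]$ of size $\log_2H$.*
2. *We have $2^H\widetilde P(y\mid\chi)=1+\sum_{\kappa,T}c_{\kappa,T}\,\chi_T\,y_\kappa$. Here $c_{\kappa,T}=0$ unless $|T|\ge A\log_2H$, and $\sum_{\kappa,T}|c_{\kappa,T}|\le\varepsilon H^{K_0}$.*
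3. *For uniform $\chi$,*
$$\mathbb E\,\mathrm{TV}\big(P(\cdot\mid\chi),\widetilde P(\cdot\mid\chi)\big)\le\tfrac34\varepsilon,\qquad\mathbb E\,\mathrm{TV}\big(P(\cdot\mid\chi),U\big)\ge4R\varepsilon .$$

The proof takes a tensor power of the following gadget.

**Lemma D.2 (One block).** *Let $D\ge1$ and $L\ge8D^2$ be integers, and let $z\in\{0,1\}^L$ have independent $\mathrm{Ber}(1/L)$ coordinates. There is a function $a:\{0,1\}^L\to\mathbb R^L$ with $\mathbb E\|a(z)\|_2\le6D^2/\sqrt L$ such that each coordinate of $z-a(z)$ is orthogonal to all polynomials of degree less than $D$.*

**Proof of Proposition D.1.** Let $D=\lceil2Ab/\eta\rceil$, and choose $b$ so large that $48D^2\le L^{\eta/4}$. Then Lemma D.2 applies, and $\gamma:=6D^2/\sqrt L\le1$. Write $a^0(z)=a(z)$ and $a^1(z)=z-a(z)$. Since $\mathbb E\|z\|_2\le1$, we have $\mathbb E\|a^0\|_2\le\gamma$ and $\mathbb E\|a^1\|_2\le2$.

*The decomposition.* Split the $t$ signs into $r$ blocks, each consisting of $L$ groups of $b$ signs. Let $z^i_l=1$ if all signs in group $l$ of block $i$ equal $-1$, and $z^i_l=0$ otherwise. For uniform $\chi$, these variables are independent $\mathrm{Ber}(1/L)$. Define two vectors indexed by $\kappa\in[L]^r$:
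$$Z=z^1\otimes\cdots\otimes z^r=\sum_{J\in\{0,1\}^r}\bigotimes_{i=1}^ra^{J_i}(z^i),\qquad f=\sum_{|J|\ge\eta r/2}\ \bigotimes_{i=1}^ra^{J_i}(z^i).$$
The Euclidean norm is multiplicative under tensor products, and the blocks are independent. The difference $Z-f$ has at most $2^r$ terms, each with at least $(1-\eta/2)r$ factors $a^0$. Hence
$$\mathbb E\|Z-f\|_2\le\big(4\gamma^{1-\eta/2}\big)^r\le\big(24D^2L^{-1/2+\eta/4}\big)^r\le2^{-r}H^{-(1-\eta)/2}. \tag{6}$$

*Fourier coefficients.* Let $T$ be a set of fewer than $D$ signs from block $i$. Then $\mathbb E[\chi_T\mid z^i]$ depends on fewer than $D$ coordinates of $z^i$, so $\chi_T$ is orthogonal to each coordinate of $a^1(z^i)$. It follows that every monomial in the Fourier expansion of $f_\kappa$ has degree at least $D\eta r/2\ge Arb=A\log_2H$.

The sum of the absolute Fourier coefficients, taken over all coordinates, is also multiplicative under tensor products. For $f$, this sum is therefore at most $B_0^r$, where $B_0$ does not depend on $r$. Set $K_0=\max\{6,\,2+\log_LB_0\}$.

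*The two distributions.* Let $\lambda=\varepsilon2^rH^{(1-\eta)/2}\le\varepsilon H^2$, and define
$$2^HP(y\mid\chi)=\prod_\kappa(1+\lambda Z_\kappa y_\kappa),\qquad2^H\widetilde P(y\mid\chi)=1+\lambda\langle f,y\rangle .$$
The choice of $K_0$ gives $\lambda\le1/3$, $\lambda^2H\le\varepsilon/2$ and $\lambda B_0^r\le\varepsilon H^{K_0}\le1$. So both are probability distributions. Each $Z_\kappa$ depends on $rb$ signs, and properties 1 and 2 follow.

For uniform $y$, orthogonality of monomials gives
$$\mathbb E_y\Big(\prod_\kappa(1+\lambda Z_\kappa y_\kappa)-1-\lambda\langle Z,y\rangle\Big)^2=(1+\lambda^2)^{\|Z\|_1}-1-\lambda^2\|Z\|_1\le(\lambda^2H)^2 .$$
Also $\mathbb E_y|\langle Z-f,y\rangle|\le\|Z-f\|_2$. By (6), the first distance in property 3 is at most
$$\tfrac12\lambda\,\mathbb E\|Z-f\|_2+\tfrac12\lambda^2H\le\tfrac34\varepsilon.$$

Finally, $Z\ne0$ with probability at least $(1-1/e)^r\ge2^{-r}$. In that case some $Y_\kappa$ has mean $\lambda$, so $\mathrm{TV}(P(\cdot\mid\chi),U)\ge\lambda/2$. The second distance is therefore at least $2^{-r}\lambda/2=4R\varepsilon$. ∎

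**Proof of Lemma D.2.** Let $h=\lfloor(L-1)/D^2\rfloor$, so that $h\ge L/(2D^2)\ge4$. Let $n_i=i^2h$ for $i\in[D]$, and let $\ell_1,\dots,\ell_D$ be the Lagrange basis polynomials for these points. Let $S\sim\mathrm{Bin}(L-1,1/L)$. Define
$$g(n_i)=\frac{\mathbb E\,\ell_i(S)}{\Pr[S=n_i]},$$
and let $g=0$ elsewhere. For every polynomial $\pi$ of degree less than $D$, interpolation gives
$$\mathbb E[\pi(S)g(S)]=\sum_i\pi(n_i)\,\mathbb E\,\ell_i(S)=\mathbb E\,\pi(S). \tag{7}$$

Set $a_l(z)=z_l\,g(S_l)$, where $S_l=\sum_{l'\ne l}z_{l'}$. Consider a multilinear monomial of degree less than $D$, and let $e$ be the number of its variables other than $z_l$. The product of those variables has conditional expectation $\binom{S_l}e/\binom{L-1}e$ given $(z_l,S_l)$. This is a polynomial of degree less than $D$ in $S_l$. Since $z_l$ and $S_l$ are independent, (7) shows that the monomial is orthogonal to $z_l(1-g(S_l))$.

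It remains to bound the norm. We have
$$|\ell_i(0)|=\prod_{i'\ne i}\frac{i'^2}{|i'^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2 .$$
For $y\ge0$, it follows that
$$|\ell_i(y)|=|\ell_i(0)|\prod_{i'\ne i}\Big|1-\frac y{n_{i'}}\Big|\le2e^{2y/h}\le2e^{y/2}.$$
Since $\mathbb Ee^{S/2}\le\exp(\sqrt e-1)\le2$, we get $|\mathbb E\,\ell_i(S)|\le4$.

If $z$ has $j+1$ ones, then $\|a(z)\|_2=\sqrt{j+1}\,|g(j)|$. This event has probability $\Pr[S=j]/(j+1)$. Hence
$$\mathbb E\|a(z)\|_2=\sum_{i=1}^D\frac{|\mathbb E\,\ell_i(S)|}{\sqrt{n_i+1}}\le\frac{4D}{\sqrt h}\le\frac{6D^2}{\sqrt L}.\qquad∎$$

### D.2 Proof of Theorem 4.2

**Parameters.** Apply Proposition D.1 with $A=20C/\beta^2$, and set $K=K_0+L\log_2\frac1{1-2\zeta}$. Given $d$, let $r$ be the largest integer with $2L^r\le d$, so that $H>d/(2L)$. For large $d$, we have $t\le H$ and $R\ge2d^{1/2-\eta}\ge2$. Since $\varepsilon\le H^{-K}$,
$$\sum_{\kappa,T}|c_{\kappa,T}|\le(1-2\zeta)^t. \tag{8}$$
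Let $k=\lceil4Crb/\beta\rceil$ and $k_1=\lfloor\beta k/2\rfloor$. Then $k\le5Crb/\beta$ and $k_1\ge\beta k/4$. For large $d$, Assumption 4.1 applies to this $k$. From now on, all these quantities are constants, and $n\to\infty$ through powers of two.

**The networks.** There are $t$ independent roots $X_1,\dots,X_t$, each uniform on $[n]$. There are $H$ binary children, and $Y_\kappa$ has parents $\{X_i:i\in I_\kappa\}$. We add isolated fair coins to reach $d$ nodes and omit them from the notation. The table size is $m=O(n^{rb})$.

For $s\in\{\pm1\}^n$, put $\chi_i=s_{X_i}$. Let $P_s$ and $\widetilde P_s$ be the laws of $(X,Y)$ when $Y$ is drawn from $P(\cdot\mid\chi)$ and $\widetilde P(\cdot\mid\chi)$, respectively. By property 1, $P_s$ is a Bayesian network on this graph.

With probability $1-o(1)$, the secret satisfies $|\sum_is_i|\le n^{2/3}$. The law of $\chi$ is then within $o(1)$ of uniform, so
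$$\mathrm{TV}(P_s,\widetilde P_s)\le\tfrac34\varepsilon+o(1),\qquad\mathrm{TV}(P_s,U)\ge4R\varepsilon-o(1). \tag{9}$$

**Producing parities of each required size.** The reduction tries all $2^{k_1}$ guesses for the last $k_1$ signs of $s$. We describe what happens under the correct guess.

For $0\le e\le k_1$, scan the input until a sample appears whose last $e$ indices are $(n-e+1,\dots,n)$. Delete these indices and multiply the label by their guessed signs. The result is a noisy parity of size $k-e$. It costs at most $n^{k_1}$ input samples in expectation.

Now let $Arb\le t'\le t$ and $j=\lceil t'/k\rceil$. Since $t'\ge4k/\beta$, we have $jk_1\ge k>jk-t'$. So $t'$ is a sum of $j$ integers in $[k-k_1,k]$. Concatenate $j$ independent parities of these sizes and multiply their labels.

This gives a tuple $(i_1,\dots,i_{t'})$ whose law is within $O(1/n)$ of uniform on $[n]^{t'}$. Its label has conditional mean $\omega_{t'}s_{i_1}\cdots s_{i_{t'}}$, where $\omega_{t'}=(1-2\zeta)^j\ge(1-2\zeta)^t$.

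**Producing network samples.** Choose a pair $(\kappa,T)$ with probability $|c_{\kappa,T}|/\omega_{|T|}$, and choose no pair with the remaining probability. This is possible by (8). If a pair is chosen, produce a parity of size $|T|$. Assign its indices to $(X_i)_{i\in T}$, and set $Y_\kappa$ to its label times $\operatorname{sign}(c_{\kappa,T})$. Draw all unassigned variables uniformly.

If the index tuples were exactly uniform, the output would have density
$$1+\sum_{\kappa,T}\frac{|c_{\kappa,T}|}{\omega_{|T|}}\operatorname{sign}(c_{\kappa,T})\,\omega_{|T|}\,\chi_T\,y_\kappa=1+\sum_{\kappa,T}c_{\kappa,T}\,\chi_T\,y_\kappa$$
with respect to $U$. This is the density of $\widetilde P_s$. So the outputs are independent draws from a law within $o(1)$ of $\widetilde P_s$. By (9), this law is an oblivious $\varepsilon$-corruption of $P_s$. The slack in (9) also lets us replace the selection probabilities by fixed rationals.

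On null input, and under any guess, the outputs are independent draws from a law within $o(1)$ of $U$.

**The distinguisher.** Suppose that a learner as in the theorem exists. For each guess, do the following.

1. Run the learner on generated samples, within its time bound, to obtain a sampler for a distribution $Q$.
2. Run this sampler polynomially many times to obtain an empirical distribution $\widehat Q$. The domain has size $O(n^t)$, so we can ensure $\mathrm{TV}(\widehat Q,Q)\le\varepsilon$ with probability $1-o(1)$.
3. Let $E=\{\widehat Q>U\}$, and generate $n$ fresh samples. Accept if the fraction of them in $E$ is at least $U(E)+2\varepsilon$.

The expected number of input samples used is $O(n^{Crb+k_1})=O(n^{3\beta k/4})$. By Markov's inequality, $n^{\beta k}$ samples suffice with probability $1-o(1)$. If they run out, we reject.

On null input, the fresh samples are independent of $E$ and nearly uniform. So each of the constantly many guesses leads to acceptance with probability $o(1)$.

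On LPN input with the correct guess, with probability at least $2/3-o(1)$ we have
$$\mathrm{TV}(\widehat Q,P_s)\le d^{1/2-\eta}\varepsilon+\varepsilon\le R\varepsilon.$$
By Lemma B.3 and (9), a fresh sample then lies in $E$ with probability at least $U(E)+(2R-1)\varepsilon-o(1)\ge U(E)+3\varepsilon-o(1)$. The distinguisher thus has advantage $2/3-o(1)$, which contradicts Assumption 4.1. ∎

### D.3 Proof of Corollary 4.3

Take $K$ from Theorem 4.2 with $\eta=1/4$. Let $d=\lfloor\varepsilon^{-1/K}\rfloor$ and $c=1/(5K)$. For small $\varepsilon$, we have $\varepsilon^{1-c}\le d^{1/4}\varepsilon$. We rewrite the networks $P_s$ from Section D.2.

Replace each root by $\log_2n$ fair bits. For each $\kappa$, order the parent bits of $Y_\kappa$. For each nonempty prefix $\pi$ of a possible value of these bits, add a deterministic node indicating that they begin with $\pi$. This node has at most two parents: one root bit and the node for the next shorter prefix.

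For each full value $\pi$, add a node $Y_{\kappa,\pi}$ whose only parent is the indicator of $\pi$. If the indicator is $0$, this node is a fair coin. Otherwise, it has the law of $Y_\kappa$ given $\pi$. The new network is binary, has in-degree at most two, and has table size $O(n^{rb})$.

A point $(X,Y)$ can be converted without knowing $s$. Compute the indicators, copy each $Y_\kappa$ to the selected node $Y_{\kappa,\pi}$, and draw the remaining nodes uniformly. This randomized map sends $P_s$ to the new network, and it has a deterministic left inverse. Neither map increases total variation distance.

A learner with error $\varepsilon^{1-c}$ for the new networks would therefore learn the family $P_s$ with the same error from $O(n^{Crb})$ samples. Section D.2 rules this out. ∎

### D.4 Proof of Theorem 4.4

Apply Proposition D.1 with $A=4C$, and set $K=K_0$. In case (a), let $r$ be the largest integer with $2L^r\le d$. In case (b), let $r$ be the largest integer with $L^r\le1/\alpha$.

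For large $d$ or small $\alpha$, we have $H^{-2K}\le\varepsilon\le H^{-K}$ and $R\ge1$. Moreover, $R\varepsilon$ is at least the error named in the theorem. Let $\ell$ be a large constant, chosen below, and let $n=2^\ell-1$. A secret is a string $s\in[n]^t$.

**The networks for (a).** For each $i\in[t]$, there are $\ell$ uniform root signs. Identify $s_i$ with a nonempty subset of these signs, and let $\chi_i^s$ be their product. The child $Y_\kappa$ has as parents all roots that belong to some $i\in I_\kappa$. Put $Y_\kappa^s=Y_\kappa$.

For large $d$, there are $t\ell+H\le d$ nodes, and we pad with isolated fair coins. The in-degree is $\ell\log_2H=O(\log d)$.

**The networks for (b).** For each $i\in[t]$, there are $n$ uniform root signs $X_{i,1},\dots,X_{i,n}$, and $\chi_i^s=X_{i,s_i}$. For every $\kappa$ and every choice of one root for each $i\in I_\kappa$, there is a child with those parents. Let $Y_\kappa^s$ be the child whose choice agrees with $s$. Every parent configuration of a child has probability $1/H\ge\alpha$.

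In both cases, $m\le H^{\ell+3}$ for large $H$. Define $P_s$ and $\widetilde P_s$ by drawing $(Y_\kappa^s)_\kappa$ from $P(\cdot\mid\chi^s)$ and $\widetilde P(\cdot\mid\chi^s)$, respectively, and all other nodes uniformly. Then $P_s$ is a Bayesian network whose conditional probabilities lie in $[1/3,2/3]$. Since $\chi^s$ is uniform,
$$\mathrm{TV}(P_s,\widetilde P_s)\le\varepsilon,\qquad\mathrm{TV}(P_s,U)\ge4R\varepsilon. \tag{10}$$

**An orthogonal family.** Let $t_0=\lceil A\log_2H\rceil$. At most $2^tn^{t-t_0}$ strings agree with a given string in $t_0$ or more positions. Greedy selection therefore gives a set $\mathcal S$ of secrets, any two of which agree in fewer than $t_0$ positions, with
$$|\mathcal S|\ge n^{t_0}2^{-t}\ge H^{4C(\ell-1)-L}.$$

Let $f_s=\widetilde P_s/U-1$. By property 2, $|f_s|\le1$, and $f_s$ is a linear combination of characters $\chi_T^sY_\kappa^s$ with $|T|\ge t_0$. In both constructions, such a character determines $T$ and $(s_i)_{i\in T}$. So distinct secrets in $\mathcal S$ share no character, and the functions $(f_s)_{s\in\mathcal S}$ are orthogonal in $L^2(U)$.

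Let $\xi=(m/\varepsilon)^{-C}$. By Bessel's inequality, for any $\varphi$ with values in $[-1,1]$, at most $\xi^{-2}$ secrets in $\mathcal S$ satisfy $|\mathbb E_{\widetilde P_s}\varphi-\mathbb E_U\varphi|\ge\xi$.

**Completing the proof.** Fix the learner's randomness and answer every query with its expectation under $U$. This determines at most $\xi^{-1}$ queries and an output $Q$. These answers are legal for all but $\xi^{-3}$ of the secrets in $\mathcal S$.

If $\mathrm{TV}(Q,P_s)\le R\varepsilon$, then Lemma B.3 and (10) give $\widetilde P_s(E)-U(E)\ge\varepsilon\ge\xi$ for the fixed set $E=\{Q>U\}$. This holds for at most $\xi^{-2}$ secrets.

Consider the oracle that answers with $\mathbb E_U\varphi$ whenever this is legal. Against it, the learner succeeds on at most
$$2\xi^{-3}\le2H^{3C(\ell+3+2K)}$$
secrets. For a sufficiently large constant $\ell$, this is at most $|\mathcal S|/2$. Averaging over the learner's randomness gives a secret on which it succeeds with probability at most $1/2$. ∎
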